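# Spurious Local Minima of Deep Convolutional Neural Networks: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the theorem that two consecutive convolutional layers create infinitely many spurious local minima under squared or cross-entropy loss. The theorem is false as stated: the point it constructs can be a global minimum, and it can also fail to be a local minimum. We give a short, self-contained proof of a corrected theorem. A change of biases restores local minimality without changing any prediction. The resulting minimum is spurious whenever the data split used in the original argument exists. For cross-entropy loss and almost all inputs, it is spurious under the original assumption alone.

## 1 Introduction

Convolutional neural networks (CNNs) are trained by local search on a non-convex empirical risk, so it matters whether this risk has local minima that are not global. Anonymous (n.d.), which we call the *source paper*, studies this question for CNNs with two consecutive convolutional layers. It embeds a local minimum of a subnetwork into the CNN, obtaining a point $\theta$. Its Theorem 1 asserts that $\theta$ is a spurious local minimum whenever its risk is positive and the samples have distinct final features, and that rescaling yields infinitely many such minima.

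**That statement cannot be proved at full strength, because it is false.** Section 4 gives two counterexamples, each valid for both losses. We therefore replace $\theta$ by a point $\theta^+$ that has the same weights and predictions but different biases. We prove that $\theta^+$ is always a local minimum, and that it is spurious in two situations.

- The loss gradients fail to cancel on some group of samples that look identical through one receptive field. This includes every case in which the source paper's data split exists.
- The final features are distinct, the inputs lie outside a fixed set of measure zero, and no sample is fitted exactly. The last condition is automatic for cross-entropy loss.

The idea is to let two unused channels compute a step function. The output layer is fully connected, so it can read this function at one position, and weight sharing causes no difficulty. We can then add any vector to the predictions of the samples above the step and leave all other predictions unchanged. This single construction serves both losses. It replaces the source paper's induction over groupings, its second-order expansions for cross-entropy, and its two parameter settings with three cases each. No outside result on neural networks is used.

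Section 1.1 reviews earlier work and section 2 fixes notation. Section 3 states four lemmas and the main theorem. Section 4 gives the counterexamples and section 5 concludes. Appendix A treats additional top layers, and Appendix B contains the proofs.

### 1.1 Related Work

Under suitable assumptions, all local minima of deep linear networks are global (Kawaguchi (2016)). For fully connected ReLU networks, Yun et al. (2019) and He et al. (2020) constructed spurious local minima by keeping neurons active and then splitting the samples with a threshold. We follow this strategy. The shortest argument we know in that setting is due to Christof & Kowalczyk (2024), who show that a nonzero loss gradient cannot be orthogonal to all network outputs. They deduce this from universal approximation, which can fail when receptive fields are limited.

For CNNs, Du et al. (2018) treated one hidden layer with Gaussian inputs, and Liu (2022) obtained spurious minima from hidden fully connected layers. The closest work is the source paper, from which we take the embedding, the two reserved channels, and the idea of breaking ties by perturbation. We know of no other argument for its theorem. Distinct patches and generic filters were used by Nguyen & Hein (2018) to study wide CNNs.

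Embeddings of smaller networks go back to Fukumizu & Amari (2000). Our repair of the embedding combines two known devices: strictly inactive neurons (Swirszcz et al. (2016)) and inserted layers that act affinely on the data (Bai et al. (2022)). Writing a step as a difference of two ReLUs is standard. Our first counterexample uses the parity obstruction of Minsky & Papert (1969), a CNN version of which appears in Wang & Wu (2023, Proposition 3.2).

## 2 Preliminaries

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$ and $\sigma(t)=\max(t,0)$. The indicator function of $A\subseteq[N]$ is $1_A$. A scalar added to an array is added to every entry.

### 2.2 Convolutional Neural Networks

A convolutional channel on a finite grid $\Omega$ maps an array $h$ to $\sigma(w*h+b)$. Here $b$ is a scalar bias and
$$(w*h)(p)=\sum_k\sum_{s\in S}w(k,s)\,h(k,p+s),\qquad p\in\Omega .$$
The index $k$ runs over input channels, the finite set of offsets $S$ contains $0$, and $h$ is zero outside $\Omega$. A *copy filter* has one entry equal to $1$, at offset $0$, and all other entries zero. It reproduces one input channel.

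The network has $L\ge4$ layers. Layers $1,\dots,L-3$ are convolutional or average pooling layers, the first and last of them being convolutional. Layers $L-2$ and $L-1$ are convolutional, with at least three channels each. Layer $L$ is affine and fully connected. We write $T_l$ for the number of channels in layer $l$, and $\Omega$ for the common grid of layers $L-3$, $L-2$ and $L-1$.

For samples $(x_i,y_i)$ and network outputs $o_i\in\mathbb R^{d_y}$, the empirical risk is
$$R=\frac1N\sum_{i=1}^N\ell(o_i,y_i).$$
The loss $\ell$ is either $\frac12\|o-y\|^2$ or softmax cross-entropy with one-hot labels and $d_y\ge2$. A local minimum is *spurious* if its risk exceeds $\inf R$.

Put $u_i=\nabla_o\ell(o_i,y_i)$. For squared loss, $u_i=o_i-y_i$. For cross-entropy, $u_i=\operatorname{softmax}(o_i)-y_i$, which is never zero. Both losses are convex in $o$, so any other outputs $o_i'$ have risk
$$R'\ \ge\ R+\frac1N\sum_i u_i\cdot(o_i'-o_i).\tag{1}$$

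## 3 Spurious Local Minima

We first construct the local minimum $\theta^+$, and then a point $\theta'$ of lower risk.

### 3.1 Construction of Local Minima

Let $\phi$ denote the parameters of layers $1,\dots,L-3$. Let $a_i(\phi)$ be the array of pre-activations of layer $L-3$ on sample $i$. Put $r=\min(T_{L-3},\,T_{L-2}-2,\,T_{L-1}-2)$, and let $z_i(\phi)$ consist of the first $r$ channels of $\sigma(a_i(\phi))$. The *subnetwork* has parameters $(\phi,V,b)$ and outputs
$$o_i=Vz_i(\phi)+b .$$
Its risk is denoted by $\tilde R(\phi,V,b)$.

The source paper's point $\theta$ embeds the subnetwork as follows. Channels $3,\dots,r+2$ of layer $L-2$ copy $z_i$, and layer $L-1$ copies layer $L-2$ channel by channel. Both layers have zero biases. We call the channels holding $z_i$ in layers $L-3$, $L-2$ and $L-1$ the *carrying* channels. All other channels of layer $L-1$ output zero. The output layer applies $V$ to the carrying channels and adds $b$. Channels 1 and 2 of layers $L-2$ and $L-1$ are *reserved*: they have zero filters in layer $L-2$ and zero output weights.

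We obtain $\theta^+$ from $\theta$ by changing only biases.

1. Give the carrying channels of layer $L-2$ the bias $1$. Replace the output bias by $b-V\mathbf 1$, where $\mathbf 1$ is the all-ones vector.
2. In layers $L-3$, $L-2$ and $L-1$, in this order, lower the bias of each non-carrying channel until all its pre-activations on the training set are negative.

**Lemma 1.** *The points $\theta$ and $\theta^+$ give the same outputs on the training set. If $(\phi,V,b)$ is a local minimum of $\tilde R$, then $\theta^+$ is a local minimum of $R$.*

### 3.2 Construction of Spurious Local Minima

In our notation, the source paper's assumption reads as follows.

**Assumption 1.** The features $z_1(\phi),\dots,z_N(\phi)$ are pairwise distinct.

#### 3.2.1 Data Split

Let $S$ and $S'$ be the offset sets of layers $L-2$ and $L-1$. A neuron of layer $L-1$ at position $p$ sees layer $L-3$ through the *window*
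$$\Omega_p=\{p+s'+s:\ s\in S,\ s'\in S',\ p+s'\in\Omega\}\cap\Omega ,$$
which contains $p$. Two samples belong to the same *group at $p$* if their arrays $a_i$ agree on $\Omega_p$ in every channel. A set $A\subseteq[N]$ is *unbalanced* if $\sum_{i\in A}u_i\ne0$, and *balanced* otherwise.

Take a position $p$, a filter $\alpha$ with offsets $S$, and a one-channel filter $\beta$ with offsets $S'$. Put
$$t_i=\big(\beta*(\alpha*a_i)\big)(p).\tag{2}$$
A *split* is any set of the form $A=\{i:t_i>\eta\}$ with $\eta\notin\{t_1,\dots,t_N\}$.

**Lemma 2.** *For any arrays $a_i$ and vectors $u_i$, if some group is unbalanced, then some split is unbalanced.*

#### 3.2.2 Construction of $\theta'$

The reserved channels can shift the predictions on one side of a split.

**Lemma 3.** *Let $(\phi,V,b)$ be any subnetwork parameters, let $A$ be a split of the arrays $a_i(\phi)$, and let $c\in\mathbb R^{d_y}$. Then the CNN has a parameter point $\theta'$ with outputs*
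$$Vz_i(\phi)+b+c\,1_A(i),\qquad i\in[N].$$

#### 3.2.3 Perturbation of $\theta'$

If $A$ is unbalanced, a suitable small $c$ lowers the risk. The gain does not depend on how narrowly the split separates the samples. We may therefore first break ties by an arbitrarily small change of $\phi$.

**Lemma 4.** *Let $(\phi,V,b)$ be any subnetwork parameters, with gradients $u_i$. Let $\phi_n\to\phi$, where the constant sequence is allowed. Suppose that for every $n$, the arrays $a_i(\phi_n)$ have a group that is unbalanced for these fixed $u_i$. Then $\inf R<\tilde R(\phi,V,b)$.*

### 3.3 Main Results and Discussion

Call the inputs *generic* if the number $1$ and all entries of $x_1,\dots,x_N$ are linearly independent over $\mathbb Q$. Non-generic inputs lie in a countable union of hyperplanes, which has measure zero.

**Theorem 1.** *Let $(\phi,V,b)$ be a local minimum of $\tilde R$, for squared or cross-entropy loss. Suppose that at least one of the following holds.*

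*(a) Some group of the arrays $a_i(\phi)$ is unbalanced.*

*(b) Assumption 1 holds, the inputs are generic, and $u_i\neq0$ for all $i$. (The last condition always holds for cross-entropy.)*

*Then $R(\theta^+)=R(\theta)>\inf R$, and $\theta^+$ is a spurious local minimum. Rescaling it gives infinitely many spurious local minima.*

Condition (a) holds as soon as one sample with $u_i\ne0$ is alone in its group at one position. In particular, it follows from Assumption 1 and $R(\theta)>0$ when some window covers $\Omega$. It needs no genericity, so it also applies to quantized images.

**Remark 1.** The source paper's argument needs a neuron of layer $L-3$ and a threshold such that the samples above the threshold form an unbalanced set. Such a set is a union of groups, so its existence implies (a).

Moreover, (a) is *necessary* for lowering the risk by changing only the last three layers and the biases of layer $L-3$, as the source paper does. After any such change, the output is a sum over $p$ of terms that are constant on each group at $p$. If all groups are balanced, then $\sum_iu_i\cdot o_i'=0=\sum_iu_i\cdot o_i$, and (1) gives $R'\ge R(\theta)$.

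**Remark 2.** For squared loss and generic inputs, we have not settled whether "$u_i\ne0$ for all $i$" in (b) can be weakened to $R(\theta)>0$.

## 4 Two Counterexamples

Both examples satisfy Assumption 1 and $R(\theta)>0$. They also satisfy the source paper's nondegeneracy condition, that every hidden layer has an active neuron on every sample.

**Example 1: $\theta$ can be a global minimum.** Take any depth $L\ge4$ and any admissible channel numbers. Use one-dimensional inputs of length $2L$, offsets $\{-1,0,1\}$, and no pooling. The four inputs are
$$x_{st}=(s,1,\dots,1,t),\qquad s,t\in\{1,2\}.$$
Let $\phi$ copy the input along the first channel, with all other channels zero, and let $V=0$.

- For squared loss, the target is $1$ if $s=t$ and $0$ otherwise. Take $b=\frac12$, so that $R(\theta)=\frac18$.
- For cross-entropy, the two classes are $s=t$ and $s\ne t$. Take $b=0$, so that $R(\theta)=\log2$.

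In both cases the features are distinct, and $u_{11}=u_{22}=-u_{12}=-u_{21}$.

A neuron of layer $L-1$ sees at most $2L-1$ consecutive input positions, so it cannot see both $s$ and $t$. At every parameter point, the output therefore has the form $o'_{st}=F(s)+G(t)$. Hence $\sum_{s,t}u_{st}\cdot o'_{st}=0$, and (1) shows that $\theta$ is a global minimum. In particular, $(\phi,V,b)$ minimizes $\tilde R$. All hypotheses of the source paper's Theorem 1 hold, and its conclusion fails. The gradients cancel on every level set of every neuron, so its Lemmas 2 and 3 fail as well.

In fact, this problem has no spurious local minimum at all. By convexity, every local minimum is optimal among all choices of its output layer. It is thus at least as good as the constant predictor above, which is globally optimal. No change of embedding can therefore rescue the original statement.

**Example 2: $\theta$ need not be a local minimum.** Let $L=4$, $T_1=1$ and $T_2=T_3=3$. For $i=1,2,3$, let $x_i$ be the constant one-channel image with value $i$. Let layer 1 copy the input, and let $V=0$.

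- For squared loss, take targets $0,1,0$ and $b=\frac13$.
- For cross-entropy, take classes $2,1,2$ and $b=(0,\log2)$.

In both cases $u_1=u_3\ne0$ and $u_2=-2u_1$, so $\sum_iu_i=\sum_i i\,u_i=0$. All neurons of layer 1 are strictly active, so every nearby subnetwork has outputs affine in $i$. By (1), $(\phi,V,b)$ is a local minimum of $\tilde R$.

Now perturb $\theta$. Give the first reserved channel of layer 2 the bias $-2\varepsilon$ and $\varepsilon$ times a copy filter, where $\varepsilon>0$. It outputs $\varepsilon\sigma(i-2)$, which layer 3 already copies. Give one neuron of that copy the output weight $-\varepsilon u_3$. Only $o_3$ changes, and it changes by $-\varepsilon^2u_3$. The risk decreases for all small $\varepsilon$, contradicting the source paper's Lemmas 1 and 6. The proof given there assumes locally constant activation patterns, but the reserved neurons sit exactly at the kink of $\sigma$.

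## 5 Conclusion

Distinct features and positive risk do not force a CNN to have spurious local minima, because the loss gradients may cancel within every receptive field. After the biases of the embedding are corrected, one unbalanced group suffices, and a step function in the reserved channels exhibits the lower risk. For cross-entropy loss and generic inputs, distinct features alone suffice.

## References

Anonymous. Spurious local minima provably exist for deep convolutional neural networks. Manuscript under double-blind review, n.d.

Z. Bai, T. Luo, Z.-Q. J. Xu, and Y. Zhang. Embedding principle in depth for the loss landscape analysis of deep neural networks. arXiv:2205.13283, 2022.

C. Christof and J. Kowalczyk. On the omnipresence of spurious local minima in certain neural network training problems. *Constructive Approximation*, 2024. arXiv:2202.12262.

S. S. Du, J. D. Lee, Y. Tian, B. Póczos, and A. Singh. Gradient descent learns one-hidden-layer CNN: Don't be afraid of spurious local minima. In *ICML*, 2018.

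K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13:317–327, 2000.

F. He, B. Wang, and D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. In *ICLR*, 2020.

K. Kawaguchi. Deep learning without poor local minima. In *NeurIPS*, 2016.

B. Liu. Spurious local minima are common for deep neural networks with piecewise linear activations. *IEEE Transactions on Neural Networks and Learning Systems*, 2022. arXiv:2102.13233.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

Q. Nguyen and M. Hein. Optimization landscape and expressivity of deep CNNs. In *ICML*, 2018.

G. Swirszcz, W. M. Czarnecki, and R. Pascanu. Local minima in training of neural networks. arXiv:1611.06310, 2016.

Z. Wang and L. Wu. Theoretical analysis of inductive biases in deep convolutional networks. arXiv:2305.08404, 2023.

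C. Yun, S. Sra, and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. In *ICLR*, 2019.

## A The General Case

The source paper also discusses layers inserted between layer $L-1$ and the output. We keep the numbering of layers $1,\dots,L-1$. Theorem 1 does not depend on this appendix.

**Convolutional and fully connected layers.** Insert convolutional layers with at least $r+2$ channels, followed by fully connected ReLU layers with at least $d_y$ neurons. The new convolutional layers copy the carrying channels, and in $\theta'$ also the reserved ones. The first fully connected layer computes the former output plus a constant that makes it positive on all samples. Later layers copy these $d_y$ values, and the output layer subtracts the constant. In $\theta^+$, all other new neurons get negative pre-activations. The proofs of Lemmas 1 and 3 still apply, so Theorem 1 holds unchanged.

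**A spare fully connected neuron.** Suppose, in addition, that there is at least one hidden fully connected layer, and that each has more than $d_y$ neurons. Then *Assumption 1 and $R(\theta)>0$ alone make $\theta^+$ spurious, for all inputs and both losses.*

To see this, choose a vector $v$ such that the numbers $t_i=v\cdot z_i$ are distinct, and choose $j$ with $u_j\ne0$. The slope of $F(\eta)=\sum_iu_i\,\sigma(t_i-\eta)$ jumps by $u_j$ at $t_j$, so $F(\eta)\neq0$ for some $\eta$. A spare neuron computes $\sigma(t_i-\eta)$, and spare neurons above it copy this value. Give the last one the output weight $-\varepsilon F(\eta)$. The risk changes by $-\varepsilon\|F(\eta)\|^2/N+O(\varepsilon^2)$, which is negative for small $\varepsilon>0$.

**Average pooling.** Suppose that pooling layers covering every position are also inserted before the fully connected layers, with composite map $\Pi$. Replace $z_i$ by $\Pi z_i$ in the subnetwork and in Assumption 1. We do not claim Lemma 1 here, because a perturbed copy filter need not commute with pooling. However, $R(\theta)>\inf R$ still holds in the following two cases, so any local minimum with these outputs is spurious.

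With a spare fully connected neuron, apply the preceding argument to $\Pi z_i$.

Under condition (b), fix a channel $k$, a position $p$, and a pooled unit whose weights $\pi\ge0$ satisfy $\pi(p)>0$. Use copy filters for channel $k$ in the proof of Lemma 3, with $\eta$ different from all entries of that channel. For large $K$, the step is computed at every position, so the added term becomes $c\,g(i)$, where
$$g(i)=\sum_{q:\ a_i(k,q)>\eta}\pi(q).$$
If the value $a_j(k,p)$ occurs in no other sample, then $\sum_iu_i\,g(i)$ jumps by a nonzero multiple of $u_j$ as $\eta$ crosses it. Only finitely many functions $g$ are possible, so the proof of Lemma 4 applies with $g$ in place of $1_A$. This gives property $(*)$ of section B.5, and the rest of the proof of $R(\theta)>\inf R$ is unchanged.

## B Missing Proofs

### B.1 Proof of Lemma 1

At $\theta^+$, the carrying channels of layers $L-2$ and $L-1$ have pre-activations $z_i+1>0$. The non-carrying channels of the last three hidden layers have negative pre-activations. The output is therefore $V(z_i+\mathbf 1)+b-V\mathbf 1=o_i$.

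These finitely many strict signs persist near $\theta^+$. There, the last three layers act on the carrying channels of layer $L-3$ by a single affine map, common to all samples. The outputs thus have the form $V'z_i(\phi')+b'$. In $\phi'$ we may reset the non-carrying biases of layer $L-3$ to their values in $\phi$, since $z_i$ does not depend on them. Then $(\phi',V',b')$ depends continuously on the CNN parameters and equals $(\phi,V,b)$ at $\theta^+$. Near $\theta^+$, the risk is therefore
$$\tilde R(\phi',V',b')\ge\tilde R(\phi,V,b)=R(\theta^+).\qquad\square$$

### B.2 Proof of Lemma 2

Let $G$ be an unbalanced group at $p$. The number $t_i$ in (2) is a bilinear form in $(\alpha,\beta)$. Apart from padding zeros, its coefficients are exactly the entries of $a_i$ on $\Omega_p$. Hence $t_i-t_j$ is the zero polynomial if and only if $i$ and $j$ lie in the same group at $p$.

Choose $(\alpha,\beta)$ at which none of the finitely many nonzero differences vanishes. The groups at $p$ are then the level sets of $i\mapsto t_i$. As $\eta$ decreases through the level of $G$, the sum $\sum_{t_i>\eta}u_i$ jumps by $\sum_{i\in G}u_i\neq0$. It is therefore nonzero on at least one side of that level. $\square$

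### B.3 Proof of Lemma 3

Let $A$ be given by $p,\alpha,\beta,\eta$. Start from $\phi$ and add a large constant $M$ to all biases of layer $L-3$, so that this layer outputs $a_i+M>0$. The carrying channels of layer $L-2$ use copy filters with bias $-M$, and so output $z_i$. Those of layer $L-1$ copy them with bias $0$.

Give one reserved channel of layer $L-2$ the filter $\alpha$ and a bias large enough to keep it active at all positions on all samples. Applying $\beta$ to this channel gives $t_i+\kappa$ at position $p$, where $\kappa$ does not depend on $i$.

Let both reserved channels of layer $L-1$ read this channel with the filter $K\beta$. Give them the biases $1-K(\kappa+\eta)$ and $-K(\kappa+\eta)$, where $K\ge1/\min_i|t_i-\eta|$. Their outputs at $p$ differ by
$$\sigma\big(K(t_i-\eta)+1\big)-\sigma\big(K(t_i-\eta)\big)=1_A(i).$$
In the output layer, put the weights $c$ and $-c$ on these two neurons, $V$ on the carrying channels, and zero elsewhere. Use the bias $b$. $\square$

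### B.4 Proof of Lemma 4

By Lemma 2, each $\phi_n$ has an unbalanced split. Since $[N]$ has finitely many subsets, we may pass to a subsequence on which this split is a fixed set $A$. Put $u_A=\sum_{i\in A}u_i\neq0$ and $c=-\varepsilon u_A$. Then
$$\frac1N\sum_i\ell\big(o_i+c\,1_A(i),\,y_i\big)=\tilde R(\phi,V,b)-\frac{\varepsilon}{N}\|u_A\|^2+O(\varepsilon^2).$$
Fix $\varepsilon>0$ for which this is less than $\tilde R(\phi,V,b)$. By Lemma 3, the CNN realizes the outputs $Vz_i(\phi_n)+b+c\,1_A(i)$. These converge to $o_i+c\,1_A(i)$, so their risk is less than $\tilde R(\phi,V,b)$ for large $n$. $\square$

### B.5 Proof of Theorem 1

By Lemma 1, $\theta^+$ is a local minimum of risk $R(\theta)=\tilde R(\phi,V,b)$. Multiply the filters and biases of layer $L-1$ by $\lambda>0$, and divide the output weights by $\lambda$. This is a risk-preserving homeomorphism of parameter space, and different values of $\lambda$ send $\theta^+$ to different local minima. It remains to prove $R(\theta)>\inf R$.

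**Case (a).** Apply Lemma 4 with $\phi_n=\phi$.

**Case (b).** Suppose that $R(\theta)=\inf R$. Write $\phi=(w,\psi)$, where $w$ consists of the filters of layer 1, and put
$$U=\{w':\ a_i(w',\psi)=a_i(w,\psi)\text{ for all }i\}.$$
This set is closed and contains $w$. We show that it is open.

Let $w_0\in U$. The subnetwork has the same risk and the same gradients at $(w_0,\psi)$ as at $\phi$. By Lemma 4, all groups are balanced throughout some open ball $B$ centered at $(w_0,\psi)$. Since every $u_i$ is nonzero, none of these groups is a singleton. Thus $N\geq2$, and:

$(*)$ For every $\phi'\in B$ and every $i$, each entry of $a_i(\phi')$ equals an entry of $a_j(\phi')$ for some $j\ne i$.

For $\phi'=(w',\psi')$, let $D$ be the activation pattern of sample $i$ below layer $L-3$. Replacing each ReLU by multiplication with its status, $0$ or $1$, gives
$$a_i(\phi')=\Lambda_D(\phi')\,x_i+e_D(\psi').$$
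For each of the finitely many patterns $D$, the entries of $\Lambda_D$ and $e_D$ are polynomials with rational coefficients. The term $e_D$ does not involve $w'$, because $w'$ only multiplies the input.

If $\phi'\in B$ has rational coordinates, each equality in $(*)$ is a rational linear relation among $1$ and the entries of $x_i$ and $x_j$. Genericity forces the corresponding row of $\Lambda_D(\phi')$ to vanish. Hence
$$a_i(w',\psi')=e_D(\psi')\quad\text{for some pattern }D.\tag{3}$$
Condition (3) defines a finite union of closed sets, and rational points are dense in $B$. So (3) holds throughout $B$. On a ball around $w_0$, each continuous map $w'\mapsto a_i(w',\psi)$ therefore takes finitely many values, and so is constant. This proves that $U$ is open.

By connectedness, $U$ is the whole space of first-layer filters, so $0\in U$. With zero first-layer filters, all samples have the same features. Since $N\ge2$, this contradicts Assumption 1. $\square$
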